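\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Peel}{\textnormal{\textsc{Peel}}}
\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}

\title{Sparse M\"obius Transforms by Peeling Minimal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit exact learning of an $s$-sparse polynomial $f:\{0,1\}^n\to\mathbb R$ of degree $d$ from its values. Erginbas, Kang, Polito and Ramchandran proved that, when the coefficients do not cancel, $O(sd\log(n/d))$ adaptive queries and $O((sd+n)\,sd\log(n/d))$ time suffice. Their proof tracks sums of coefficients through a group testing tree. We give a self-contained proof with one short lemma. The algorithm deletes intervals of variables while the value stays non-zero, subtracts the monomial that is left, and starts again. Both correctness and the query bound follow from the fact that an interval which cannot be deleted must meet that monomial. The algorithm needs neither $s$ nor $d$, and it works under both of their non-cancellation assumptions. A separate argument, given in an appendix, attains the same bounds in $O(d\log n)$ rounds.
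\end{abstract}

\section{Introduction}

Every real function on the Boolean cube is a linear combination of $\mathsf{AND}$ functions, and the list of coefficients is its \emph{M\"obius transform}. Computing a sparse transform from evaluations is the same task as reconstructing a weighted hypergraph from the total weights of its induced subgraphs. The main theorem of \citet[Theorem~6]{EKPR} solves this task with $O(sd\log(n/d))$ queries when there are $s$ non-cancelling monomials of degree at most $d$. They also show that this is optimal up to a factor $O(\log s)$.

\paragraph{The proof by bins.}
Their algorithm, FASMT, regards generalized binary splitting \citep{Hwang} as a decision tree. It attaches to each node a \emph{bin} of monomials and maintains the exact coefficient sum of every pending bin. A query mixes several bins, so the bins are processed in a prescribed order and finished ones are subtracted. The analysis uses four lemmas: one to design queries over the Boolean semiring, one to show that a query isolates the intended bin, one for the leaves, and one for the depth of the tree.

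\paragraph{Restarting the search.}
The tree lets different monomials share queries. The final bound gains nothing from this, since it charges each monomial for a whole root-to-leaf path. We can therefore afford to forget the search after each monomial. It then no longer matters which coefficients a query adds up, but only whether the sum is zero. \textbf{A minimal set on which the unexplained part of $f$ is non-zero is a monomial, and the value there is its coefficient.}

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A short proof of the main theorem.} We prove the guarantee of FASMT, with the same hypotheses, query bound and running time, using a simpler deterministic algorithm (Theorem~\ref{thm:main}). The proof has no bins, test matrices or processing order, and it invokes no outside result.
\item \textbf{The weaker assumption.} \citet{EKPR} note that their result needs non-cancellation only on \emph{affine slices}. Our algorithm covers this case unchanged (Theorem~\ref{thm:slice}).
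\item \textbf{Few rounds.} A second algorithm has the same query and time bounds and uses $O(d\log n)$ rounds (Theorem~\ref{thm:rounds}). Their few-round algorithm PASMT takes $O(sd^2\log n)$ queries and $O(d^2\log n)$ rounds. This addition plays no part in the proof of the main theorem.
\end{enumerate}

\subsection{Related Works}

\paragraph{Additive queries.}
\citet{Wendler}, building on \citet{CH}, compute sparse transforms with $O(sn)$ queries. \citet{Kang} use group testing to obtain $O(sd\log n)$ queries for randomly placed monomials. For queries that count hyperedges, \citet[Section~1.1]{CL} record as known that $O(d\log n)$ queries per edge suffice. Subtracting monomials as they are found is standard in sparse interpolation \citep[see][]{Strozecki,Bshouty}, and FASMT does so too.

\paragraph{Finding a minimal set.}
Shrinking a positive example to a term of a monotone DNF goes back to \citet{Valiant} and \citet{Angluin}. Binary search does this in $O(d\log n)$ queries \citep{AC}, and the Find-Term procedure of \citet[Section~4.1]{ABM}, given $d$, does it in $O(d\log(n/d))$. Our recursion is a variant of QuickXplain \citep{Junker,Rodler}, which is known to have the latter cost and to return a lexicographically preferred set. Unlike Find-Term, it needs no degree bound, no repartitioning and no separate final stage.

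None of these ingredients is ours. Our point is that minimal-set search and subtraction already give the whole theorem of \citet{EKPR}, including signed coefficients and the affine-slice version. We have not found this deduction in the literature.

\section{Preliminaries}

We identify a point of $\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$, and take $s\ge1$ and $1\le d\le n$. Logarithms have base $2$. Inside $O(\cdot)$ we read $\log(n/d)$ as $\max\{1,\log(n/d)\}$, as one must when $d$ is close to $n$. Arithmetic operations and comparisons have unit cost.

\subsection{Sparse Polynomials and the Additive Model}

The M\"obius coefficients $F(S)$ of $f$ are the unique real numbers with
\[
f(X)=\sum_{S\subseteq X}F(S)\qquad\text{for all }X\subseteq[n].
\]
A \emph{term} is a set $S$ with $F(S)\ne0$. We suppose that $f$ has at most $s$ terms (it is \emph{$s$-sparse}), each of size at most $d$ (it has \emph{degree} at most $d$). A query $X$ returns $f(X)$. The standing hypothesis of \citet{EKPR} is the following. It holds, for example, when all terms have positive coefficients.

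\begin{assumption}[Subset-sum Independence]\label{as:subset}
The coefficients of every non-empty family of terms have a non-zero sum.
\end{assumption}

\subsection{The Residual}

\begin{definition}[Residual]
A list $T$ is \emph{correct} if it consists of pairs $(S,F(S))$ for distinct terms $S$. The terms not listed are \emph{remaining}. The \emph{residual} is
\[
g(Y)=f(Y)-\sum_{(S,c)\in T,\ S\subseteq Y}c .
\]
\end{definition}

Evaluating $g$ costs one query. If $T$ is correct, then $g(Y)$ is the sum of the coefficients of the remaining terms inside $Y$. Hence Assumption~\ref{as:subset} gives, for every $Y\subseteq[n]$,
\begin{equation}\label{eq:detect}
g(Y)\ne0\quad\Longleftrightarrow\quad Y\text{ contains a remaining term}.
\end{equation}
This is our only use of the assumption.

\section{Algorithm}

Algorithm~\ref{alg:peel} tries to delete an interval $I$ from a working set $X$. If this would make the residual vanish, we call $I$ \emph{blocked}, and the algorithm tries the two halves of $I$ in turn. The left half consists of the first $\lceil |I|/2\rceil$ elements.

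\begin{algorithm2e}[ht]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{:}{}
\KwIn{An evaluation oracle for $f$}
\KwOut{The terms of $f$ with their coefficients}
$T\gets$ the empty list \tcp*{$g$ is the residual of the current $T$}
\While{$g([n])\ne0$}{
  $X\gets[n]$; \ $\Shrink([n])$ \tcp*{all calls share $X$}
  append $(X,g(X))$ to $T$\;
}
\Return{$T$}\;
\BlankLine
\Proc{$\Shrink(I)$}{
  \lIf{$g(X\setminus I)\ne0$}{$X\gets X\setminus I$}
  \lElseIf{$|I|>1$}{$\Shrink(\text{left half of }I)$; \ $\Shrink(\text{right half of }I)$}
}
\caption{Peeling Minimal Terms (\Peel)}\label{alg:peel}
\end{algorithm2e}

\emph{Example: One pass.} Let $f=2x_2-3x_2x_3+5x_1x_4$. The intervals $\{1,2,3,4\}$ and $\{1,2\}$ are blocked. Then $\{1\}$ is deleted, $\{2\}$ is blocked, and $\{3,4\}$ is deleted. This leaves $X=\{2\}$ and $g(X)=2$, so the next pass works on $-3x_2x_3+5x_1x_4$.

\begin{lemma}[Shrinking]\label{lem:shrink}
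Suppose that \eqref{eq:detect} holds and $g([n])\ne0$. Started from $X=[n]$, the call $\Shrink([n])$ ends with $X$ equal to a remaining term that contains no other remaining term. It makes at most $1+2d\log(8n/d)$ queries.
\end{lemma}

\begin{proof}
The procedure preserves $g(X)\ne0$, so the final $X$ contains a remaining term. Let $E$ be any such term. Since $X$ only shrinks, $E\subseteq X$ at all times. If $I$ misses $E$, then $E\subseteq X\setminus I$, and $g(X\setminus I)\ne0$ by \eqref{eq:detect}. In other words,
\[
\textit{every blocked interval meets }E.
\]

If $i$ lies in the final $X$, then no interval containing $i$ was deleted. So the recursion reached $\{i\}$ and found it blocked, which gives $i\in E$. Thus the final $X$ equals $E$. As $E$ was arbitrary, $X$ contains no other remaining term.

The intervals at depth $j$ of the recursion are disjoint, so at most $\min\{2^j,d\}$ of them are blocked. Only blocked intervals of depth $j<\lceil\log n\rceil$ are split. The depths $j<\lceil\log d\rceil$ contribute fewer than $2d$ splits in total. There are at most $\log(n/d)+1$ further depths, each contributing at most $d$. Hence there are at most $d\log(8n/d)$ splits. Each split creates two calls, and each call makes one query.
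\end{proof}

\begin{theorem}[\Peel{} Correctness and Complexity]\label{thm:main}
Suppose that $f:\{0,1\}^n\to\mathbb R$ is $s$-sparse, has degree at most $d$, and satisfies Assumption~\ref{as:subset}. Algorithm~\ref{alg:peel} outputs exactly the terms of $f$ and their coefficients. It makes $O(sd\log(n/d))$ adaptive queries and runs in time $O((sd+n)\,sd\log(n/d))$.
\end{theorem}

\begin{proof}
\textit{Correctness.} The empty list is correct. While $T$ is correct, \eqref{eq:detect} holds, so the loop continues exactly when a term remains. In that case Lemma~\ref{lem:shrink} produces a remaining term $X$ containing no other. Then $g(X)=F(X)$, and $T$ stays correct.

\textit{Query Complexity.} There is one pass per term. Including the loop tests and the evaluations of $g(X)$, the total is at most $1+s\,(3+2d\log(8n/d))$.

\textit{Time Complexity.} Store $X$ as a bit array and each recorded term as a list of at most $d$ indices. Forming a query takes $O(n)$ time, and subtracting the recorded terms inside it takes $O(sd)$.
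\end{proof}

\begin{remark}[\Peel{} vs.\ FASMT]
FASMT uses $d$ to set up its search, whereas \Peel{} has no parameters. The proof of Lemma~\ref{lem:shrink} holds with $|E|$ in place of $d$, so a non-empty term $E$ costs $O(|E|\log(2n/|E|))$ queries. A few large hyperedges therefore do not raise the cost of the small ones.
\end{remark}

\begin{remark}[Some assumption is needed]
For $B\subseteq[d]$ with $|B|=k$, the polynomial $\prod_{i\in B}(1-x_i)\prod_{i\in[d]\setminus B}x_i$ is $2^k$-sparse of degree $d$. No query is non-zero for two choices of $B$, so a deterministic algorithm needs $\binom dk$ queries to tell the zero polynomial from all of these. Taking $k=2$ and $n=2d$ shows that the bound of Theorem~\ref{thm:main} cannot hold for unrestricted coefficients. This is the classical obstruction to zero testing \citep{Clausen,RB}.
\end{remark}

\section{Conclusion and Open Questions}

Non-cancellation turns the residual into a detector for undiscovered terms, and recursive halving extracts one such term in $O(d\log(n/d))$ queries. These two facts prove the main theorem of \citet{EKPR}. We leave two questions.
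\begin{itemize}
\item \textbf{The factor $\log s$.} \Shrink{} uses one bit of each answer. Can a similarly simple algorithm use the full values and meet their lower bound $\Omega(sd\log(n/d)/\log s)$?
\item \textbf{Adaptivity.} Can the $O(d\log n)$ rounds of Theorem~\ref{thm:rounds} be reduced to $O(d+\log n)$ with the same number of queries?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Abasi et~al.(2014)]{ABM}
H.~Abasi, N.~H. Bshouty and H.~Mazzawi. On exact learning monotone DNF from membership queries. In \emph{Algorithmic Learning Theory}, pages 111--124, 2014. Section numbers refer to arXiv:1405.0792.

\bibitem[Angluin(1988)]{Angluin}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2:319--342, 1988.

\bibitem[Angluin and Chen(2006)]{AC}
D.~Angluin and J.~Chen. Learning a hidden hypergraph. \emph{Journal of Machine Learning Research}, 7:2215--2236, 2006.

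\bibitem[Bentley and Yao(1976)]{BY}
J.~L. Bentley and A.~C. Yao. An almost optimal algorithm for unbounded searching. \emph{Information Processing Letters}, 5(3):82--87, 1976.

\bibitem[Bshouty(2022)]{Bshouty}
N.~H. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207, 2022.

\bibitem[Chakrabarty and Huang(2012)]{CH}
D.~Chakrabarty and Z.~Huang. Testing coverage functions. In \emph{ICALP}, 2012.

\bibitem[Chakrabarty and Liao(2026)]{CL}
D.~Chakrabarty and H.~Liao. Query complexity of hypergraph connectivity and learnability using CUT oracles. arXiv:2607.01216, 2026.

\bibitem[Clausen et~al.(1991)]{Clausen}
M.~Clausen, A.~Dress, J.~Grabmeier and M.~Karpinski. On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields. \emph{Theoretical Computer Science}, 84(2):151--164, 1991.

\bibitem[Erginbas et~al.(2026)]{EKPR}
Y.~E. Erginbas, J.~S. Kang, E.~Polito and K.~Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.

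\bibitem[Hwang(1972)]{Hwang}
F.~K. Hwang. A method for detecting all defective members in a population by group testing. \emph{Journal of the American Statistical Association}, 67(339):605--608, 1972.

\bibitem[Junker(2004)]{Junker}
U.~Junker. QuickXplain: Preferred explanations and relaxations for over-constrained problems. In \emph{AAAI}, pages 167--172, 2004.

\bibitem[Kang et~al.(2024)]{Kang}
J.~S. Kang, Y.~E. Erginbas, L.~Butler, R.~Pedarsani and K.~Ramchandran. Learning to understand: Identifying interactions via the M\"obius transform. In \emph{NeurIPS}, 2024.

\bibitem[Rodler(2020)]{Rodler}
P.~Rodler. Understanding the QuickXPlain algorithm: Simple explanation and formal proof. arXiv:2001.01835, 2020.

\bibitem[Roth and Benedek(1991)]{RB}
R.~M. Roth and G.~M. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). \emph{SIAM Journal on Computing}, 20(2):291--314, 1991.

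\bibitem[Strozecki(2010)]{Strozecki}
Y.~Strozecki. Enumeration of the monomials of a polynomial and related complexity classes. arXiv:1004.3020, 2010.

\bibitem[Valiant(1984)]{Valiant}
L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11):1134--1142, 1984.

\bibitem[Wendler et~al.(2021)]{Wendler}
C.~Wendler, A.~Amrollahi, B.~Seifert, A.~Krause and M.~P\"uschel. Learning set functions that are sparse in non-orthogonal Fourier bases. In \emph{AAAI}, pages 10283--10292, 2021.

\end{thebibliography}

\appendix

\section{The Affine-Slice Assumption}

We restate the weaker hypothesis of \citet{EKPR} in the language of sets. Choose \emph{tests} $H_1,\dots,H_j\subseteq[n]$ with $1\le j\le n$, and prescribe for each test whether it is to be met or missed. The sets $S\subseteq[n]$ obeying these prescriptions form a \emph{slice}.

\begin{assumption}[Affine-slice Non-cancellation]\label{as:slice}
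If a slice contains a term, then the sum of $F$ over that slice is non-zero.
\end{assumption}

To use this hypothesis we need to know which terms have been subtracted. Write $S\prec E$ if the least element on which $S$ and $E$ differ belongs to $E$. This is the lexicographic order on indicator vectors, and $[n]$ comes last.

\begin{lemma}[Final Segments]\label{lem:segment}
For $E\subsetneq[n]$ and $Y\subseteq[n]$, the family $\{S\subseteq Y: S\succeq E\}$ is a slice.
\end{lemma}

\begin{proof}
For $i\in E$ put $H_i=\{i\}\cup([i-1]\setminus E)$. If $S\prec E$ and they first differ at $i$, then $S$ misses $H_i$. Conversely, if $S$ misses $H_i$, then $S\cap[i]\subsetneq E\cap[i]$, so $S\prec E$. The family therefore consists of the sets that meet every $H_i$ and miss $[n]\setminus Y$. These are $|E|+1\le n$ tests.
\end{proof}

\begin{theorem}[\Peel{} on Affine Slices]\label{thm:slice}
Theorem~\ref{thm:main} holds with Assumption~\ref{as:slice} in place of Assumption~\ref{as:subset}.
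\end{theorem}

\begin{proof}
We only need \eqref{eq:detect} at each loop test. Add to the induction the claim that every recorded term precedes every remaining term.

If at most one term remains, \eqref{eq:detect} is immediate. Otherwise the first remaining term $E$ is not $[n]$, and the remaining terms are exactly the terms $S\succeq E$. So $g(Y)$ is the sum of $F$ over the slice of Lemma~\ref{lem:segment}, and \eqref{eq:detect} follows.

To maintain the claim, let $X^*$ be the term that \Shrink{} finds. Suppose a remaining term $S$ precedes it, and let $i\in X^*\setminus S$ be their first difference. The recursion works from left to right, so when it tested $\{i\}$ it evaluated $g$ at $(X^*\cap[i-1])\cup\{i+1,\dots,n\}$. This set contains $S$. By \eqref{eq:detect}, $i$ was deleted, a contradiction.
\end{proof}

\section{Few-Round Algorithm}

To save rounds we learn all terms together. Like \citet{CH} and \citet{Wendler}, we compute a chain of coarsened polynomials ending at $f$. Their chain adds one variable at each step, while ours raises the degree by one. We work under Assumption~\ref{as:slice}.

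\paragraph{Truncations.}
Let $S_k$ consist of the $k$ smallest elements of $S$, with $S_k=S$ if $|S|\le k$. Let $f_k$ be the polynomial with coefficients
\[
F_k(A)=\sum_{S:\ S_k=A}F(S).
\]
Each $f_k$ is $s$-sparse of degree at most $d$, and $f_0$ is the constant $f([n])$.

\begin{lemma}[Next Element]\label{lem:next}
Let $|A|=k$ and $a=\max A$, with $\max\emptyset=0$. For $a\le t\le n$ put $X_t=A\cup\{t+1,\dots,n\}$. Then
\[
D_A(t):=f_k(X_t)-f(X_t)=\sum_{a<j\le t}F_{k+1}(A\cup\{j\}).
\]
\end{lemma}

\begin{proof}
The difference sums $F(S)$ over the sets with $S_k\subseteq X_t$ and $S\not\subseteq X_t$. Such a set has an element outside $S_k$ that is at most $t$. So it has a $(k+1)$st smallest element $j$, and $j\le t$. Then $S_k\subseteq X_t\cap[t]=A$, which forces $S_k=A$ and $S_{k+1}=A\cup\{j\}$ with $a<j\le t$. Conversely, every set of this form has $S_k\subseteq X_t$ and $j\notin X_t$.
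\end{proof}

Call $j>a$ a \emph{successor} of $A$ if $S_{k+1}=A\cup\{j\}$ for some term $S$. For $a\le u<v\le n$, Lemma~\ref{lem:next} shows that $D_A(v)-D_A(u)$ sums $F$ over the sets that meet $(u,v]$ and satisfy $S\cap[u]=A$. This family is a slice. Its tests are the singletons of $A$, the interval $(u,v]$, and $[u]\setminus A$ if non-empty; being disjoint, they number at most $n$. Therefore
\begin{equation}\label{eq:successor}
(u,v]\text{ contains a successor of }A\quad\Longleftrightarrow\quad D_A(u)\ne D_A(v).
\end{equation}
We set $D_A(t)=D_A(n)$ for $n<t\le\infty$, which preserves \eqref{eq:successor}. In the same way, $\{S:S_k=A\}=\{S:S\cap[a]=A\}$ is a slice (for $k=0$, use the empty test). So $F_k(A)\ne0$ exactly when some term has $S_k=A$.

\paragraph{One phase.}
Suppose $f_k$ is known, so that a value of $D_A$ costs one query. For all $A$ with $|A|=k$ and $F_k(A)\ne0$, in parallel, we locate the successors by doubling search \citep{BY}.
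\begin{enumerate}
\item Query $D_A(n)$, note that $D_A(a)=0$, and start with the integer interval $a+[1,\infty)$.
\item Discard the intervals with no successor, using \eqref{eq:successor}. Split all other non-singleton intervals simultaneously, at one query each. An interval $a+[2^r,\infty)$ splits into $a+[2^r,2^{r+1})$ and $a+[2^{r+1},\infty)$, and a finite interval is halved. Repeat until only the successors are left.
\item For each successor $j$, set $F_{k+1}(A\cup\{j\})=D_A(j)-D_A(j-1)$. Set $F_{k+1}(A)=F_k(A)-D_A(n)$.
\end{enumerate}
Coefficients of sets of size less than $k$ carry over, and all other coefficients of $f_{k+1}$ are zero. We begin at $k=0$ and stop when no set $A$ of size $k$ has $F_k(A)\ne0$.

\begin{theorem}[Few-Round Correctness and Complexity]\label{thm:rounds}
Suppose that $f$ is $s$-sparse, has degree at most $d$, and satisfies Assumption~\ref{as:slice}. The algorithm above recovers $f$ with $O(sd\log(n/d))$ queries in $O(d\log n)$ rounds and $O((sd+n)\,sd\log(n/d))$ time.
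\end{theorem}

\begin{proof}
\textit{Correctness.} Each phase computes $f_{k+1}$, by Lemma~\ref{lem:next}, \eqref{eq:successor} and the identity $F_k(A)=F_{k+1}(A)+\sum_{j>a}F_{k+1}(A\cup\{j\})$. The algorithm stops exactly when no term has size at least $k$. At that point $f_k=f$ and $k\le d+1$.

\textit{Query and Round Complexity.} A successor $a+\delta$ lies in $2\lfloor\log\delta\rfloor+1$ of the intervals that are split. Each of the at most $d+1$ phases thus takes at most $2\log n+2$ rounds.

Charge the first query for $A$ to a term with $S_k=A$. Charge each split to such a term whose next element lies in the interval being split. A term $\{e_1<\dots<e_m\}$, with gaps $\delta_i=e_i-e_{i-1}$ and $e_0=0$, is charged at most
\[
(m+1)+\sum_{i=1}^m(2\log\delta_i+1)\ \le\ 2d+1+2d\log(2n/d).
\]
For the inequality, pad the gaps with ones to get $d$ numbers of sum at most $2n$, and use concavity of the logarithm. Summing over the terms and adding the query for $f_0$ gives the bound.

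\textit{Time Complexity.} Forming a query and evaluating $f_k$ there takes $O(n+sd)$ time. Writing down $f_{k+1}$ takes a further $O(sd)$ per phase.
\end{proof}

\end{document}
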